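# A Nonlinear Akcoglu Theorem for Order-Preserving Nonexpansive Mappings of $L^p$, $p>2$, with Applications to Common Zeros and Convex Feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a maximal inequality and almost everywhere convergence for the Halpern iterates of every order-preserving nonexpansive self-mapping of real $L^p$, $2<p<\infty$, that has a fixed point. The parameters satisfy a regularity condition that admits $\alpha_n=1/(n+1)$, so the result extends Akcoglu's ergodic theorem, for these $p$, to nonlinear mappings. Both conclusions can fail for each $1<p<2$. For $p>2$ we deduce almost everywhere convergence of an anchored parallel forward–backward algorithm with order-preserving steps, and of order-preserving resolvents. For consistent convex feasibility problems given by sunny nonexpansive retractions of $L^p$, $p>2$, no order hypothesis is needed.

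## 1. Introduction

Throughout, $E$ is the real space $L^p(\mu)$, where $\mu$ is $\sigma$-finite and $1<p<\infty$. We write $\|\cdot\|$ for its norm and put
$$\langle f,g\rangle=\int fg\,d\mu,\qquad r=p-1,\qquad \varphi(t)=|t|^r\operatorname{sgn}t,\qquad t_+=\max(t,0).$$
Thus $x\mapsto\varphi(x)$ is the generalized duality mapping $J_p$. A mapping $T:E\to E$, with fixed point set $F(T)$, is called

1. *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$;
2. *order preserving* if $x\le y$ implies $Tx\le Ty$.

An operator $M:E\to2^E$ is *m-accretive* if its resolvents $J_{M,\rho}=(I+\rho M)^{-1}$, $\rho>0$, are nonexpansive mappings defined on all of $E$.

To find a point of $(A+M_2)^{-1}(0)\cap(B+M_1)^{-1}(0)$, Witthayarat et al. [1, Corollary 3.3] used the scheme
$$\begin{aligned}y_n&=\delta_nJ_{M_1,\rho_1}(x_n-\rho_1Bx_n)+(1-\delta_n)J_{M_2,\rho_2}(x_n-\rho_2Ax_n),\\ x_{n+1}&=\alpha_nu+\beta_nx_n+\gamma_ny_n.\end{aligned}\tag{1.1}$$
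They obtained norm convergence in uniformly convex, 2-uniformly smooth spaces with a weakly sequentially continuous duality mapping, and applied it to convex feasibility. When $\delta_n$ and $\beta_n/\gamma_n$ are constant, (1.1) is, after reindexing, an instance of Halpern's iteration [2]:
$$x_0=u,\qquad x_n=\alpha_nu+(1-\alpha_n)Tx_{n-1}\quad(n\ge1).\tag{1.2}$$

The basic 2-uniformly smooth spaces are the spaces $L^p$ with $p\ge2$. In them, norm convergence of (1.2) is known without weak continuity of the duality mapping [3–5]. But the iterates are functions, and norm convergence leaves open whether their values converge. For linear $T$ and $\alpha_n=1/(n+1)$, the iterates are the ergodic averages, and the following theorem applies.

**Theorem A** (Akcoglu [6]). *If $T$ is a positive linear contraction of $L^p$, $1<p<\infty$, then the averages $x_n=\frac1{n+1}\sum_{k=0}^nT^ku$ converge almost everywhere, and $\|\sup_n|x_n|\|\le\frac p{p-1}\|u\|$.*

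Akcoglu's proof uses a dilation. A recent dilation-free proof [7] reaches noncommutative $L^p$ spaces and also concerns linear operators.

For nonlinear order-preserving mappings, Krengel [8] showed that Cesàro averages of orbits can fail to converge almost everywhere. The closest positive results are due to Wittmann [9] and Lin and Wittmann [10]. They concern order-preserving mappings with contraction properties in both $L^1$ and $L^\infty$, and averages formed from the recursion $S_{n+1}=u+TS_n$. These averages agree with (1.2), for $\alpha_n=1/(n+1)$, when $T$ is positively homogeneous.

Here $T$ is nonexpansive in a single $L^p$ norm and need not be homogeneous. We assume that $\alpha_n>0$ and
$$\alpha_1\le\tfrac12,\qquad\alpha_n\to0,\qquad0\le\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\le1.\tag{C}$$
For example, $\alpha_n=1/(1+n^a)$ is admissible for $0<a\le1$. Our results are as follows.

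1. If $p>2$ and $T$ is order preserving and has a fixed point, then (1.2) satisfies a maximal inequality and converges almost everywhere (Theorem 3.4).
2. For each $1<p<2$ there is such a mapping for which both conclusions fail (Theorem 3.6). Theorem A shows no such dependence on $p$.
3. If $p>2$ and $T$ is a finite convex combination of sunny nonexpansive retractions with a common fixed point, both conclusions hold without an order hypothesis (Theorem 4.3).

We do not treat $p=2$ or nonconstant anchors. We also do not decide whether the order hypothesis can be removed for general $T$.

As in the Hopf–Garsia argument, we use maxima of iterates as subsolutions, and we aim at the telescoping sum behind Doob's inequality. The new tool is a convex energy of finitely many functions that no order-preserving nonexpansive mapping fixing $0$ can increase. Its weighted partial derivatives nearly telescope. Sampling the time scales at random makes the error as small as we wish, and this replaces the Banach principle of the linear theory.

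## 2. Preliminaries

A retraction $Q$ of $E$ onto a closed convex set $C$ is *sunny* if $Q(Qx+t(x-Qx))=Qx$ for all $x\in E$ and $t\ge0$.

**Proposition 2.1** (see [1, Proposition 2.1]). *A retraction $Q:E\to C$ is sunny and nonexpansive if and only if*
$$\langle x-Qx,\varphi(Qx-z)\rangle\ge0\qquad(x\in E,\ z\in C).\tag{2.1}$$

For a given $x$, at most one point of $C$ can take the place of $Qx$ in (2.1), as one sees by adding the inequalities for two such points. We denote the retraction by $Q_C$.

**Proposition 2.2** (see [4, 5]). *If $T:E\to E$ is nonexpansive and has a fixed point, then $F(T)$ is closed and convex and $Q_{F(T)}$ exists. If $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$, then (1.2) converges in norm to $Q_{F(T)}u$.*

These conditions on $(\alpha_n)$ follow from (C).

**Lemma 2.3** (see [11]). *Let $T_1,\dots,T_N:E\to E$ be nonexpansive with a common fixed point. If $\delta_i>0$ and $\sum\delta_i=1$, then $F(\sum\delta_iT_i)=\bigcap F(T_i)$.*

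**Lemma 2.4.** *A mapping $T:E\to E$ is order preserving and nonexpansive if and only if*
$$\|(Tx-Ty)_+\|\le\|(x-y)_+\|\qquad(x,y\in E).\tag{2.2}$$
*In that case, $Ta\le a\le b\le Tb$ implies $a,b\in F(T)$.*

*Proof.* Necessity follows from $(Tx-Ty)_+\le T(x\vee y)-Ty$. Conversely, (2.2) gives order preservation, and adding its $p$th powers for $(x,y)$ and $(y,x)$ gives nonexpansiveness. Finally, $0\le b-a\le Tb-Ta$ and $\|Tb-Ta\|\le\|b-a\|$ force $(Tb-b)+(a-Ta)=0$, and both summands are nonnegative. ∎

## 3. Main Results

Until Theorem 3.6 we assume $p>2$, so that $r>1$. We begin by constructing the energy.

Fix $\kappa\in(1,2]$ and a finite set $S$ of integers. Sums involving the coordinates of $X\in\mathbb R^S$ run over $S$. For $k\in S$ and $t>0$, put
$$\Phi_{k,t}(X)=\frac1p\min_{z\ge0}\Big[\sum_{j\ge k}\kappa^j(X_j-z)_+^p+\kappa^kt^rz^p\Big].$$
The minimizer $Z_{k,t}=Z_{k,t}(X)$ is the unique $z\ge0$ with
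$$\sum_{j\ge k}\kappa^j(X_j-z)_+^r=\kappa^kt^rz^r.\tag{3.1}$$
It is continuous, nondecreasing and positively homogeneous in $X$, and it is at most $\max_j(X_j)_+$.

The function $\Phi_{k,t}$ is convex, being a partial minimum of a convex function. Freezing $z$ at the minimizer gives a differentiable majorant that touches it. Hence $\Phi_{k,t}$ is differentiable, with $\partial_j\Phi_{k,t}=\kappa^j(X_j-Z_{k,t})_+^r$ for $j\ge k$.

Let $d\nu=(r-1)t^{-r}dt$ on $(0,\infty)$. On bounded sets, $\Phi_{k,t}$ and its gradient are $O(\min(1,t^r))$. This bound is $\nu$-integrable because $r>1$. We may therefore define
$$\Phi=\sum_{k\in S}\int_0^\infty\Phi_{k,t}\,d\nu(t),\qquad\Gamma_j=\kappa^{-j}\partial_j\Phi=\sum_{k\in S,\,k\le j}\int_0^\infty(X_j-Z_{k,t})_+^r\,d\nu(t).$$
The function $\Phi$ is convex. Moreover, $\Gamma_j\ge0$, and $\Gamma_j=0$ when $X_j=0$. We write $X^{j\to a}$ for $X$ with its $j$th coordinate replaced by $a$.

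**Lemma 3.1.**

1. *If $T$ satisfies (2.2) and $T0=0$, then $\int\Phi((TX_j)_j)\,d\mu\le\int\Phi((X_j)_j)\,d\mu$ for all $X_j\in E$.*
2. *If $0\le X\le X'$ in $\mathbb R^S$, then $\Phi(X')-\Phi(X)\le\sum_j[\Phi(X^{j\to X_j'})-\Phi(X)]$.*
3. *If $X\ge0$, then $0\le\Phi(X)-\Phi(X^{j\to0})\le\kappa^jX_j\Gamma_j(X)/p$.*

*Proof.* The function $Z=Z_{k,t}(X)$ belongs to $E$, and $TZ\ge0$. Use $TZ$ as a competitor in the minimum defining $\Phi_{k,t}((TX_j)_j)$, and apply (2.2) to each term. Integrating in $t$ and summing over $k$ proves (1).

Since $Z_{k,t}$ is nondecreasing, $\Gamma_j$ is nonincreasing in every coordinate other than the $j$th. Raising the coordinates one at a time proves (2). The same monotonicity gives
$$\Gamma_j(X^{j\to sX_j})\le\Gamma_j(sX)=s^r\Gamma_j(X)\qquad(0\le s\le1),$$
and integration in $s$ proves (3). ∎

For $X\ge0$ and any integer $i$, set
$$m_i=\max(\{0\}\cup\{X_j:j\in S,\ j\ge i\}),\qquad D_i=m_i^r-m_{i+1}^r,\qquad m=\max_im_i.$$
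Then $D_i=(X_i^r-m_{i+1}^r)_+$ for $i\in S$, and $D_i=0$ otherwise. Also,
$$\sum_iD_i=m^r,\qquad\sum_{j\in S}X_jD_j=\sum_im_iD_i\ge\int_0^mz\,d(z^r)=\frac rp\,m^p.\tag{3.2}$$
Put $s=\min(r-1,\frac12)$ and $c=s/r$. Constants $C_\kappa$ depend only on $p$ and $\kappa$.

**Lemma 3.2.** *Let $X\ge0$ and $j\in S$, and put $g_j=\int(X_j-Z_{j,t})_+^r\,d\nu(t)$. Then*
$$D_j\le g_j\le D_j+2r\sum_{l\in S,\,l>j}\kappa^{-c(l-j)}\sum_{i=j}^lD_i,\tag{3.3}$$
$$g_j\le\Gamma_j\le g_j\Big(1+\sum_{k\in S,\,k<j}\kappa^{-c(j-k)}\Big).\tag{3.4}$$
*Furthermore,*
$$\Gamma_j\le C_\kappa\sum_{i\ge j}\kappa^{-c(i-j)}D_i,\qquad\Gamma_j\le C_\kappa X_j^r.\tag{3.5}$$

*Proof.* Let $H(z)=\sum_{l\ge j}\kappa^{l-j}(X_l-z)_+^r$. For $0<z<X_j$, (3.1) shows that $Z_{j,t}<z$ exactly when $t>H(z)^{1/r}/z$. Since $\nu((a,\infty))=a^{1-r}$, Fubini's theorem gives
$$g_j=\int_0^{X_j}r(X_j-z)^{r-1}\,\nu\{t:Z_{j,t}<z\}\,dz=\int_0^{m_j}\psi(z)^{r-1}\,rz^{r-1}dz,$$
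where $\psi(z)=(X_j-z)_+/H(z)^{1/r}\in[0,1]$. In particular, $g_j\le X_j^r$.

On $(m_{j+1},m_j)$ we have $\psi=1$, so this interval contributes $D_j$. If $l>j$ and $m_{l+1}<z<m_l$, then $l\in S$ and $X_l=m_l$. Consequently,
$$\psi(z)^{r-1}\le\psi(z)^s\le\kappa^{-c(l-j)}\Big(\frac{m_j-m_{l+1}}{m_l-z}\Big)^s.$$
Since $s\le\frac12$, the interval $(m_{l+1},m_l)$ contributes at most
$$2r\kappa^{-c(l-j)}m_j^{r-1}(m_j-m_{l+1})\le2r\kappa^{-c(l-j)}(m_j^r-m_{l+1}^r).$$
This proves (3.3).

For $k<j$, substitute $t=\kappa^{(j-k)/r}t'$. Then $Z_{k,t}\ge Z_{j,t'}$ by (3.1), and $d\nu(t)=\kappa^{-(j-k)(r-1)/r}d\nu(t')$. The $k$th term of $\Gamma_j$ is therefore at most $\kappa^{-c(j-k)}g_j$. This proves (3.4). Summing geometric series gives (3.5). ∎

We now apply the energy to (1.2). Put $\lambda_n=1/\alpha_n-1$. Under (C),
$$Tx_{n-1}=x_n+\frac{x_n-u}{\lambda_n},\qquad1\le\lambda_n\le\lambda_{n+1}\le\lambda_n+1,\qquad\lambda_n\to\infty.\tag{3.6}$$
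For each $j\in S$, choose integers $1\le n_j\le b_j$. For $0\le n\le b_j$, define pointwise
$$X_j(n)=\max_{n\le i\le b_j}(x_i)_+,$$
and let $\tau_j(n)$ be the largest index attaining this maximum. Write $X_j=X_j(n_j)$, $\tau_j=\tau_j(n_j)$ and $X=(X_j)_{j\in S}$. Finally, put
$$f_j(n)=\Phi(X^{j\to X_j(n)})-\Phi(X^{j\to0}).$$
The function $f_j(n)$ is nonnegative and does not depend on $n_j$.

**Lemma 3.3.** *If $T$ satisfies (2.2) and $T0=0$, then*
$$\int\sum_{j\in S}\frac{\kappa^j}{\lambda_{\tau_j}}(X_j-u)\Gamma_j(X)\,d\mu\le\int\sum_{j\in S}[f_j(n_j-1)-f_j(n_j)]\,d\mu.\tag{3.7}$$

*Proof.* Let $X_j'=X_j(n_j-1)$. For $n_j\le i\le b_j$ we have $X_j'\ge x_{i-1}$, and hence $TX_j'\ge x_i+(x_i-u)/\lambda_i$. Taking $i=\tau_j$ gives
$$TX_j'-X_j\ge(X_j-u)/\lambda_{\tau_j}\quad\text{on }\{X_j>0\}.$$
Off this set, $\Gamma_j(X)=0$. By convexity, the left side of (3.7) is therefore at most $\int[\Phi((TX_j')_j)-\Phi(X)]\,d\mu$. Now apply parts (1) and (2) of Lemma 3.1. ∎

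We can now prove the main theorem.

**Theorem 3.4.** *Let $2<p<\infty$, and let $T:E\to E$ be order preserving and nonexpansive with $F(T)\ne\emptyset$. Assume (C), let $u\in E$, and define $(x_n)$ by (1.2). Then*
$$\Big\|\sup_n|x_n-z|\Big\|\le C\|u-z\|\qquad(z\in F(T)),\tag{3.8}$$
*where $C$ depends only on $p$ and $\alpha_1$. Moreover, $x_n\to Q_{F(T)}u$ almost everywhere and in norm.*

*Proof.* The hypotheses are preserved when $T$ is replaced by $x\mapsto T(x+z)-z$ or by $x\mapsto-T(-x)$. We call these operations translation and reflection. Below, $\mathbb P$ and $\mathbb E$ refer only to auxiliary random choices of $S$ and the $n_j$.

*Step 1. The maximal inequality.* By translation and reflection, it suffices to assume $T0=0$ and to bound $\sup_n(x_n)_+$.

Take $\kappa=2$ and $I_j=\{n\ge1:2^j\le\lambda_n<2^{j+1}\}$, and let $j_0$ be the index with $1\in I_{j_0}$. By (3.6), each $I_j$ with $j\ge j_0$ is a nonempty finite interval $[a_j,b_j]$ of integers. Fix $K\ge j_0$ and put
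$$S=\{j_0,\dots,K\},\qquad N_j=\max_{a_j\le n\le b_K}(x_n)_+,\qquad N_{K+1}=0,\qquad N=N_{j_0}.$$
Choose the $n_j\in\{1,\dots,a_j\}$ independently, with distribution functions
$$P_j(n)=\mathbb P(n_j\le n)=\prod_{i=n}^{a_j-1}\frac{\lambda_i}{\lambda_i+2}\qquad(1\le n\le a_j).$$
Each window $[n_j,b_j]$ contains $I_j$, so $m_j\ge N_j$ and $m=N$. By (3.6),
$$\frac{\lambda_i}{\lambda_i+2}\le\frac{\lambda_i(\lambda_i+1)}{\lambda_{i+1}(\lambda_{i+1}+1)}.$$
Hence $P_j(n)\le2(\lambda_n/\lambda_{a_j})^2$, and
$$\mathbb P(n_j\in I_i)\le8\cdot4^{i-j}\qquad(j_0\le i\le j).\tag{3.9}$$

We first estimate the right side of (3.7), working at a fixed point of the measure space. Let $\mathbb E_j$ denote expectation over $n_j$ alone. Put $\omega(n)=2P_j(n)/\lambda_n$ for $1\le n<a_j$, and $\omega(n)=0$ otherwise. Then $\mathbb P(n_j=n+1)=\omega(n)$ for $n\ge1$. Summation by parts gives
$$\mathbb E_j[f_j(n_j-1)-f_j(n_j)]=P_j(1)[f_j(0)-f_j(1)]+\sum_{n=1}^{b_j}[\omega(n)-\omega(n-1)]f_j(n).\tag{3.10}$$

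The level sets of $\tau_j(\cdot)$ partition $[1,b_j]$ into intervals $(\sigma,\tau]$. On such an interval, $\tau_j(\cdot)=\tau$ and $f_j$ is constant. Furthermore,
$$\omega(\tau)-\omega(\sigma)\le\frac2{\lambda_\tau}[P_j(\tau)-P_j(\sigma)].$$
Indeed, both sides vanish if $\sigma\ge a_j$. Otherwise $\omega(\sigma)\ge2P_j(\sigma)/\lambda_\tau$, while $\omega(\tau)\le2P_j(\tau)/\lambda_\tau$. By Lemma 3.1(3), the sum in (3.10) is thus at most
$$\mathbb E_j\frac{2f_j(n_j)}{\lambda_{\tau_j}}\le\frac2p\,\mathbb E_j\frac{2^j}{\lambda_{\tau_j}}X_j\Gamma_j.$$

The difference $f_j(0)-f_j(1)$ vanishes unless $X_j(0)=u_+$. It is therefore at most $C2^j|u|^p$, by Lemma 3.1(3) and (3.5). Also, $\sum_j2^jP_j(1)\le16\lambda_1$ by (3.9). Taking expectations in (3.7), we obtain
$$\Big(1-\frac2p\Big)\mathbb E\int\sum_j\frac{2^j}{\lambda_{\tau_j}}X_j\Gamma_j\,d\mu\le\int|u|\;\mathbb E\sum_j\frac{2^j}{\lambda_{\tau_j}}\Gamma_j\,d\mu+C\|u\|^p.\tag{3.11}$$
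Since $2^j/\lambda_{\tau_j}\ge\frac12$ and $\Gamma_j\ge D_j$, (3.2) bounds the left side from below by $(1-\frac2p)\frac r{2p}\|N\|^p$.

For the right side, put $R_j=2^{j-i}$ on the event $\{n_j\in I_i\}$. Then $2^j/\lambda_{\tau_j}\le R_j$, and $\mathbb ER_j\le16$. On the same event, $D_j\le N_i^r-N_{j+1}^r$. Hence
$$\sum_j\mathbb E(R_jD_j)\le8\sum_j\sum_{i=j_0}^j2^{i-j}(N_i^r-N_{j+1}^r)\le32N^r.$$
For $i>j$, the variables $D_i$ and $R_j$ are independent. Thus (3.5) and (3.2) give $\mathbb E\sum_jR_j\Gamma_j\le CN^r$.

Hölder's inequality now turns (3.11) into
$$\|N\|^p\le C\|u\|\,\|N\|^{p-1}+C\|u\|^p.$$
As $N\in E$, it follows that $\|N\|\le C\|u\|$. Letting $K\to\infty$ proves (3.8).

In particular, $x^*=\limsup x_n$ and $x_*=\liminf x_n$ belong to $E$.

*Step 2. An inequality for the upper limit.* We show that for each $\eta>0$ there is $C_\eta$, depending only on $p$ and $\eta$, such that
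$$\int(z-u)w^r\,d\mu\le\eta\int|u-z|w^r\,d\mu+C_\eta\int w^p\,d\mu,\qquad w=(x^*-z)_+,\tag{3.12}$$
for every $z\in F(T)$. By translation, assume $z=0$.

Fix $\kappa\in(1,2]$ and $\theta\in(0,1)$. Now let $I_j=[a_j,b_j]=\{n:\kappa^j\le\lambda_n<\kappa^{j+1}\}$. By (3.6), for all sufficiently large $L$,
$$|I_j|\ge(\kappa-1)\kappa^j/2\qquad(j\ge L-1).$$
Put $V=\sup_{n\ge a_{L-1}}(x_n)_+$, which belongs to $E$ by Step 1.

Select each integer $j\ge L$ with probability $\theta$, and choose $n_j$ uniformly in $\{a_{j-1}+1,\dots,a_j\}$. Make all these choices independently. Let $S$ be the set of selected integers not exceeding $K$. Then $m\le V$.

Adding an index $k\ne i$ to $S$ cannot increase $D_i$. Therefore
$$\mathbb E(\mathbf 1_{\{k\in S\}}D_i)\le\theta\,\mathbb ED_i\qquad(k\ne i).$$
In each term of the double sum in (3.3), at least one of $j,l$ differs from $i$. Consequently,
$$\mathbb E\sum_{j\in S}(g_j-D_j)\le2r\theta\sum_i\mathbb ED_i\sum_{j\le i\le l}\kappa^{-c(l-j)}\le C_\kappa\theta V^r.$$
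In (3.4), $g_j$ does not depend on which indices $k<j$ are selected. Hence also $\mathbb E\sum_{j\in S}(\Gamma_j-g_j)\le C_\kappa\theta V^r$. Finally, $\tau_j\in I_{j-1}\cup I_j$, so $\kappa^{-1}\le\kappa^j/\lambda_{\tau_j}\le\kappa$. Together with (3.2), these estimates give
$$\mathbb E\Big|\sum_{j\in S}\frac{\kappa^j}{\lambda_{\tau_j}}\Gamma_j-m^r\Big|\le(\kappa-1+C_\kappa\theta)V^r.\tag{3.13}$$
Choose first $\kappa$ and then $\theta$ so that the coefficient on the right is at most $\eta$.

Next, put $Y_j=\max_{n\in I_{j-1}\cup I_j}(x_n)_+\le V$. For $j\in S$, telescoping, Lemma 3.1(3) and (3.5) yield
$$\mathbb E_j[f_j(n_j-1)-f_j(n_j)]\le\frac{f_j(a_{j-1})}{|I_{j-1}|}\le C_\kappa V\Big[(Y_j^r-m_{j+1}^r)_++\sum_{i>j}\kappa^{-c(i-j)}D_i\Big].$$
For $L<j\le K$, the event $\{j-1,j\in S\}$ has probability $\theta^2$ and is independent of $m_{j+1}$. On this event, $m_{j-1}\ge Y_j$. Thus
$$\theta^2\,\mathbb E(Y_j^r-m_{j+1}^r)_+\le\mathbb E(D_{j-1}+D_j).$$
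For $j=L$ we simply use $Y_L\le V$. After summation over $j$, the expectation of the right side of (3.7) is at most $C_\kappa\theta^{-2}\int V^p\,d\mu$.

Discard the nonnegative terms containing $X_j\Gamma_j$ from the left side of (3.7), and use (3.13). This gives
$$-\mathbb E\int um^r\,d\mu\le\eta\int|u|V^r\,d\mu+C_\eta\int V^p\,d\mu.\tag{3.14}$$

As $K\to\infty$, $m$ increases to a limit $m_\infty\le V$. Fix a point of the measure space and a rational number $a<x^*$ there. Infinitely many intervals $I_j$ contain an index $n$ with $x_n>a$, and with probability one at least one of them is selected. Hence $w\le m_\infty\le V$ with probability one.

Since $V\downarrow w$ as $L\to\infty$, dominated convergence in (3.14), first in $K$ and then in $L$, proves (3.12).

*Step 3. Both $x^*$ and $x_*$ are fixed points.* By (3.6) and (3.8), $\limsup Tx_i=x^*$ almost everywhere. Order preservation therefore gives $T(\sup_{i\ge n}x_i)\ge x^*$. These suprema converge to $x^*$ in norm, so $Tx^*\ge x^*$. By reflection, $Tx_*\le x_*$. Lemma 2.4 shows that $x_*,x^*\in F(T)$.

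*Step 4. Convergence and identification of the limit.* Let $z\in F(T)$, and put $w=(x^*-z)_+$ and $y=x^*\vee z=z+w$. Then $Ty\ge y$, so $y\in F(T)$ by Lemma 2.4. By convexity, $z_\varepsilon=y-\varepsilon w\in F(T)$ for $0<\varepsilon<1$. Moreover, $(x^*-z_\varepsilon)_+=\varepsilon w$.

Apply (3.12) to $z_\varepsilon$ and divide by $\varepsilon^r$:
$$\int(z_\varepsilon-u)w^r\,d\mu\le\eta\int|u-z_\varepsilon|w^r\,d\mu+C_\eta\varepsilon\int w^p\,d\mu.$$
Let $\varepsilon\to0$ and then $\eta\to0$. Since $y=x^*$ wherever $w>0$, this gives the first of the following inequalities, and reflection gives the second:
$$\langle x^*-u,(x^*-z)_+^r\rangle\le0,\qquad\langle u-x_*,(z-x_*)_+^r\rangle\le0\qquad(z\in F(T)).\tag{3.15}$$

Take $z=x_*$ in the first inequality and $z=x^*$ in the second. Their sum is $\|x^*-x_*\|^p\le0$. Thus $(x_n)$ converges almost everywhere to some $q\in F(T)$, and by (3.8) it converges in norm.

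Adding the inequalities (3.15) for the same $z$ now gives $\langle u-q,\varphi(q-z)\rangle\ge0$. Hence $q=Q_{F(T)}u$. ∎

**Corollary 3.5.** *Let $2<p<\infty$. For $1\le i\le N$, let $M_i$ be m-accretive, let $A_i:E\to E$, and let $\rho_i>0$. Suppose that each $T_i=J_{M_i,\rho_i}(I-\rho_iA_i)$ is order preserving and nonexpansive, and that $\Omega=\bigcap_i(A_i+M_i)^{-1}(0)\ne\emptyset$. Let $0\le\beta<1$, $\delta_i>0$ and $\sum\delta_i=1$, and assume (C). Then the sequence*
$$x_0=u,\qquad x_n=\alpha_nu+(1-\alpha_n)\Big[\beta x_{n-1}+(1-\beta)\sum_{i=1}^N\delta_iT_ix_{n-1}\Big]\tag{3.16}$$
*satisfies (3.8) for $z\in\Omega$, and it converges to $Q_\Omega u$ almost everywhere and in norm.*

*Proof.* We have $F(T_i)=(A_i+M_i)^{-1}(0)$. Apply Lemma 2.3 and Theorem 3.4 to $\beta I+(1-\beta)\sum\delta_iT_i$. ∎

For inverse-strongly accretive $A_i$, nonexpansiveness of $T_i$ follows from the step size restriction in [1, Lemma 2.8]. Order preservation holds, for example, when $M_i$ is m-completely accretive [12] and $A_ix=h_i\circ x$, where $h_i$ is nondecreasing and $1/\rho_i$-Lipschitz with $h_i(0)=0$.

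The next theorem shows that Theorem 3.4 does not extend below $p=2$.

**Theorem 3.6.** *Let $1<p<2$, let $E=\mathbb R\oplus_pL^p[0,1]$, and assume (C). There are $u\in E$ and an order-preserving nonexpansive $T:E\to E$ with $T0=0$ such that the iterates (1.2) satisfy $\limsup x_n=+\infty$ almost everywhere on $[0,1]$.*

*Proof.* Now $r<1$. Choose $b\in(1,1/r)$ and put
$$w_k=\sum_{i>k}i^{-b},\qquad H_k=k^{(1-br)/p},\qquad a_k=k^bH_k.$$
Then
$$H_k\to\infty,\qquad a_k(w_{k-1}-w_k)=H_k,\qquad H_ka_k^r=k.$$
Let $B_1,B_2,\dots$ be consecutive intervals modulo $1$, with $|B_k|=1/k$. Almost every point lies in infinitely many of them.

For $(\xi,f)\in E$, define
$$h=\mathbf 1_{B_k}\big(a_k(\xi-w_k)-f\big)_+,\qquad A_k(\xi,f)=\Big((\xi-w_{k-1})_++a_k^r\int_0^1h,\ -h\Big).$$
Let $\Delta$ denote differences between two arguments $x,y$. Then
$$\langle A_kx-A_ky,(x-y)_+^r\rangle\ge\int_0^1\Delta h\,\big[(a_k\Delta\xi)_+^r-(\Delta f)_+^r\big]\ge0,$$
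because each factor in the integrand is zero or has the sign of $a_k\Delta\xi-\Delta f$.

Since $A_k$ is Lipschitz, $P_k=(I+\rho_kA_k)^{-1}$ is defined on all of $E$ for small $\rho_k>0$. The last inequality and Hölder's inequality show that $P_k$ satisfies (2.2). Its fixed point set is
$$C_k=\{(\xi,f):\xi\le w_{k-1},\ f\ge a_k(\xi-w_k)\text{ on }B_k\},$$
which contains $0$.

Let $u=(w_0+1,0)$ and $y_k=(w_{k-1},H_k\mathbf 1_{B_k})$. Then $y_k\in\Omega_k:=C_1\cap\dots\cap C_k$. For $z=(\xi,f)\in\Omega_k$, put $d=w_{k-1}-\xi\ge0$. We have $H_k-f\le a_kd$ on $B_k$, and so
$$\langle u-y_k,\varphi(y_k-z)\rangle\ge d^r-\tfrac1kH_ka_k^rd^r=0.$$
Thus $y_k=Q_{\Omega_k}u$.

For positive numbers $\varepsilon_i$ with $\sum\varepsilon_i<1$, set
$$T_k=I+\sum_{i\le k}\varepsilon_i(P_i-I),\qquad T=I+\sum_{i\ge1}\varepsilon_i(P_i-I).$$
These mappings are order preserving and nonexpansive, and they fix $0$. By Lemma 2.3 and Proposition 2.2, the iterates $x_n^{(k)}$ of (1.2) for $T_k$ converge to $y_k$ in norm. All iterates have norm at most $\|u\|$, so induction on $n$ gives
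$$\|x_n-x_n^{(k)}\|\le2n\|u\|\sum_{i>k}\varepsilon_i.$$

We choose the $\varepsilon_i$ successively. Once $\varepsilon_1,\dots,\varepsilon_k$ are fixed, take $n_k>n_{k-1}$ with $\|x_{n_k}^{(k)}-y_k\|\le2^{-k}$, and require $2n_k\|u\|\varepsilon_i\le2^{-i}$ for all $i>k$. Then $\|x_{n_k}-y_k\|\le2^{1-k}$, so $x_{n_k}-y_k\to0$ almost everywhere. Since $\limsup H_k\mathbf 1_{B_k}=+\infty$ almost everywhere, the theorem follows. ∎

## 4. Applications

In this section $2<p<\infty$.

### 4.1. Application to Convex Feasibility Problems

We seek a point of $\bigcap_{i=1}^NC_i$, where each $C_i$ is given by its sunny nonexpansive retraction. By Proposition 2.2, every nonempty zero set of an m-accretive operator has such a retraction. These retractions need not preserve order. We show that they extend to order-preserving mappings on two copies of the measure space.

Given weights $w_i\ge0$ with sum $1$, the *$p$-mean* of real numbers $v_i$ is the minimizer $z$ of $\sum w_i|z-v_i|^p$. Equivalently, $\sum w_i\varphi(z-v_i)=0$. The $p$-mean is continuous in $(w,v)$, is nondecreasing in $v$, and commutes with affine maps of $\mathbb R$.

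Let $\mathcal F_n$ be the set of nondecreasing functions $G:\mathbb R^n\to\mathbb R$ such that
$$G(av+t\mathbf 1)=aG(v)+t\qquad(a\ge0,\ t\in\mathbb R).$$
Its members vanish at $0$ and are 1-Lipschitz for the maximum norm. Hence $\mathcal F_n$ is compact for locally uniform convergence. It is also convex and stable under maxima, minima and $p$-means. We apply its members to functions pointwise.

The use of $p$-means below goes back to the minimal points of Beauzamy and Maurey [13]. The argument with tangent half-spaces follows the idea of Davis and Enflo [14], and the interpolation step is that of Baker and Pixley [15].

**Lemma 4.1.** *Let $Q$ be a nonexpansive retraction of $E$ onto a closed convex set $C$. If $G\in\mathcal F_n$ is odd and $c_1,\dots,c_n\in C$, then $G(c_1,\dots,c_n)\in C$.*

*Proof.* Let $\mathcal G_n$ consist of the odd members of $\mathcal F_n$ that map $C^n$ into $C$. It is convex and contains the coordinate functions. It is closed by dominated convergence, and hence compact.If $y$ is a $p$-mean of points $c_i\in C$, then $\sum w_i\|Qy-c_i\|^p\le\sum w_i\|y-c_i\|^p$. Uniqueness of the minimizer gives $Qy=y$. Thus $\mathcal G_n$ is stable under $p$-means.

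We next show that $\mathcal G_3$ contains the median. Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$, and consider
$$W=\{(G(e_1),G(e_2),G(e_3)):G\in\mathcal G_3\}.$$
This set is compact, convex and stable under coordinatewise $p$-means. It contains $e_1,e_2,e_3$ and their equally weighted $p$-mean $(a,a,a)$, where $a=(1+2^{1/r})^{-1}\ne\frac13$. Hence $W$ has interior points. It is therefore the intersection of its supporting half-spaces at those boundary points where the supporting plane is unique [16, Theorem 18.8].

Let $y$ be such a point, with outer normal $\xi$. The closure of $\bigcup_{t>0}t(W-y)$ is the half-space $\{\xi\cdot v\le0\}$, so this half-space is stable under coordinatewise $p$-means. By oddness, so is the plane $\{\xi\cdot v=0\}$.

If no $\xi_i$ vanished, we could rescale the coordinates and translate to conclude that $\{v_1+v_2+v_3=1\}$ is stable. This contradicts $a\ne\frac13$. Thus some $\xi_i$ is zero, and $0=\xi\cdot e_i\le\xi\cdot y$. It follows that $0\in W$.

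Choose $G\in\mathcal G_3$ vanishing at $e_1,e_2,e_3$. For $v_1\le v_2\le v_3$,
$$v_2=G(v_1,v_2,v_2)\le G(v)\le G(v_2,v_2,v_3)=v_2.$$
The other orderings are handled in the same way. So $G$ is the median, and each $\mathcal G_n$ is stable under medians of three functions.

Finally, let $G\in\mathcal F_n$ be odd, and let $v,v'\in\mathbb R^n$. If real numbers $a,b,t$ satisfy $av+bv'\le t\mathbf 1$, then
$$aG(v)=G(av)\le G(t\mathbf 1-bv')=t-bG(v').$$
Thus $(G(v),G(v'))$ lies in the convex hull of the points $(v_i,v_i')$. Some member of $\mathcal G_n$ therefore agrees with $G$ at both $v$ and $v'$.

Induction extends this to every finite set. Given at least three points, choose three interpolants that omit the first, second and third point respectively, and take their median. Compactness of $\mathcal G_n$ now gives $G\in\mathcal G_n$. ∎

**Lemma 4.2.** *Let $Q$ be a sunny nonexpansive retraction of $E$ onto a closed convex set $C$. There is an order-preserving nonexpansive self-mapping $\widehat Q$ of $\widehat E=E\oplus_pE$ such that*
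$$\widehat Q(x,-x)=(Qx,-Qx)\qquad(x\in E).$$

*Proof.* For a nonempty finite subset of $C$, listed as $c=(c_1,\dots,c_n)$, put
$$W_c=\{(G(c),G(-c)):G\in\mathcal F_n\}\subset\widehat E.$$
This set is norm compact, by dominated convergence. It contains every $(c_i,-c_i)$ and is stable under maxima, minima and $p$-means. Replacing $G$ by $G^\dagger(v)=-G(-v)$ shows that $W_c$ is invariant under the isometry $U(a,b)=(-b,-a)$.

We claim that for each $x\in\widehat E$ there is $y\in W_c$ such that
$$\langle x-y,\varphi(y-z)\rangle\ge0\qquad(z\in W_c).\tag{4.1}$$
Take $z_1,\dots,z_k\in W_c$, and let $y(w)$ be their $p$-mean with weights $w$. The functions
$$h_i(w)=\langle x-y(w),\varphi(y(w)-z_i)\rangle$$
are continuous on the simplex and satisfy $\sum w_ih_i(w)=0$. Thus each $w$ lies in one of the closed sets $\{h_i\ge0\}$ with $w_i>0$. By the Knaster–Kuratowski–Mazurkiewicz lemma, these sets have a common point. Compactness of $W_c$ proves the claim.

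Suppose that $y,y'$ correspond to $x,x'$. Test their inequalities with $y\wedge y'$ and $y\vee y'$ respectively, and add. This gives
$$\|(y-y')_+\|^p\le\langle x-x',(y-y')_+^r\rangle\le\|(x-x')_+\|\,\|(y-y')_+\|^r.$$
Hence (4.1) defines a single-valued mapping $R_c:x\mapsto y$ satisfying (2.2). By uniqueness, $R_c$ fixes $W_c$ pointwise and commutes with $U$.

For $x\in E$ we therefore have $R_c(x,-x)=(y,-y)$, where $y=G(c)=G^\dagger(c)$ for some $G\in\mathcal F_n$. Lemma 4.1, applied to the odd function $(G+G^\dagger)/2$, gives $y\in C$. If $Qx$ is one of the $c_i$, then (4.1) and (2.1) give
$$\langle x-y,\varphi(y-Qx)\rangle\ge0,\qquad\langle x-Qx,\varphi(Qx-y)\rangle\ge0.$$
Adding these inequalities shows that $y=Qx$.

Direct the finite subsets of $C$ containing one fixed element $c_0$ by inclusion, and take an ultrafilter containing all tails. Every $R_c$ fixes $(c_0,-c_0)$, so the family $(R_c)$ is pointwise bounded. Let $\widehat Q$ be its pointwise weak limit along the ultrafilter. It has the required values at the points $(x,-x)$. It satisfies (2.2) because $v\mapsto\|v_+\|$ is weakly lower semicontinuous. ∎

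**Theorem 4.3.** *Let $2<p<\infty$. Let $Q_1,\dots,Q_N$ be any sunny nonexpansive retractions of $E$ onto closed convex sets $C_1,\dots,C_N$, and suppose that $\Omega=\bigcap C_i\ne\emptyset$. Take the parameters as in Corollary 3.5. Then the sequence (3.16) with $T_i=Q_i$ satisfies (3.8) for $z\in\Omega$, and it converges to $Q_\Omega u$ almost everywhere and in norm.*

*Proof.* The space $\widehat E$ is an $L^p$ space. The mapping
$$\widehat T=\beta I+(1-\beta)\sum_i\delta_i\widehat Q_i$$
is order preserving and nonexpansive on it, and fixes $(z,-z)$ for every $z\in\Omega$. Its Halpern iterates with anchor $(u,-u)$ are $(x_n,-x_n)$. Theorem 3.4 gives the maximal inequality and both kinds of convergence. Lemma 2.3 and Proposition 2.2 identify the limit. ∎

### 4.2. Application to Resolvents

Suprema over a continuous parameter are understood as essential suprema of families of measurable functions.

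**Theorem 4.4.** *Let $2<p<\infty$. Let $M$ be m-accretive in $E$, with order-preserving resolvents and $M^{-1}(0)\ne\emptyset$. For $u\in E$ and $z\in M^{-1}(0)$,*
$$\Big\|\sup_{t>0}|J_{M,t}u-z|\Big\|\le C_p\|u-z\|.$$
*Moreover, with $q=Q_{M^{-1}(0)}u$, the functions $\sup_{t\ge k}|J_{M,t}u-q|$ decrease to $0$ almost everywhere and in norm as $k\to\infty$.*

*Proof.* By translation, assume $z=0$. Let $0<t_1<t_2<\cdots$ tend to infinity. Put $\rho=t_1/2$ and $T=J_{M,\rho}$, so that $F(T)=M^{-1}(0)$.

For $\lambda\ge1$, the strict contraction $x\mapsto(u+\lambda Tx)/(1+\lambda)$ has a fixed point $y_\lambda$. Since
$$\frac{u-Ty_\lambda}{(1+\lambda)\rho}=\frac{y_\lambda-Ty_\lambda}{\rho}\in M(Ty_\lambda),$$
we have $Ty_\lambda=J_{M,(1+\lambda)\rho}u$.

Fix $\varepsilon>0$. Starting from $\lambda_1=1$, choose $(\lambda_n)$ with increments in $[0,1]$ that passes through every value $t_i/\rho-1$. Let it remain at the $i$th value until an index $n_i$ for which
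$$\|Tx_{n_i}-J_{M,t_i}u\|\le2^{-i}\varepsilon.$$
Then $\alpha_n=1/(1+\lambda_n)$ satisfies (C), with $\alpha_1=\frac12$. By Theorem 3.4 and (3.6), $\|\sup_n|Tx_n|\|\le C_p\|u\|$ and $Tx_n\to q$ almost everywhere. The errors above are summable and $\varepsilon$ is arbitrary, so
$$\Big\|\sup_i|J_{M,t_i}u|\Big\|\le C_p\|u\|,\qquad J_{M,t_i}u\to q\quad\text{almost everywhere}.\tag{4.2}$$

Every finite set of parameters lies in such a sequence, and an essential supremum is attained on a countable subfamily. This proves the maximal inequality.

The tail suprema decrease with $k$, so it remains to show that their norms tend to zero. Otherwise there would be $d>0$ and finite sets $S_k\subset[k,\infty)$ with $\|\max_{t\in S_k}|J_{M,t}u-q|\|\ge d$ for every $k$. The union of these sets can be listed as an increasing sequence tending to infinity. For that sequence, (4.2) and dominated convergence give a contradiction. ∎
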